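# A Priori Aggregation Bounds for Generalized Transportation Models with Arbitrary Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Litvinchev and Rangel bounded the error of customer aggregation in the generalized transportation problem a priori, assuming that the multipliers have the product form $d_{ij}=p_it_j$. This paper removes that assumption. For arbitrary positive multipliers, nonnegative costs and any capacities for which the aggregated problem is feasible, their bound holds after adding an explicit correction. The correction is independent of the capacities and vanishes in the product case. For almost every aggregated multiplier matrix it is optimal in the worst case within a factor of 4, up to an additive term involving the demand of $m-1$ clusters, where $m$ is the number of sources. A weaker correction can be calculated by sorting. For product multipliers we also give a bound within a factor $m(m-1)/2$ of the largest actual error over all capacities.

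**Keywords:** Generalized Transportation Model; Aggregation; A Priori Error Bounds; Worst-Case Analysis

## 1 Introduction

A distribution model with many customers is often replaced by a smaller one in which groups of customers act as single destinations. The price of this simplification is an increase in the optimal cost. An a posteriori bound estimates the increase from the solution of the smaller model. An a priori bound uses the data alone, so it can assess a clustering before any model is solved. See [9] for a survey.

Zipkin [10] obtained bounds of both kinds for the classical transportation problem (TP). In the generalized transportation problem (GTP), a unit delivered from source $i$ to customer $j$ consumes $d_{ij}$ units of capacity. Evans [2] gave a posteriori bounds for this model. As reported in [5], it was conjectured that the a priori bounds for the TP have no counterpart for the GTP [2,9]. Litvinchev and Rangel [5] found a counterpart for $d_{ij}=p_it_j$; see also [1]. To our knowledge theirs is the strongest a priori result available. However, a problem with product multipliers becomes a TP after its variables and constraints are rescaled. Two questions therefore remain:

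- What can be guaranteed a priori when the multipliers have no special structure?
- How close is that guarantee to the best possible one?

The difficulty is that the dual prices of a GTP cannot be bounded by the size of its coefficients. When capacities are tight, the little capacity wasted by aggregation can be very valuable. Section 4 gives an example in which the clusters are arbitrarily close to homogeneous and the error does not decrease.

We therefore do not try to bound the prices. We scale them down, and show that scaling disturbs only the clusters that are nearly indifferent between two sources. Mendelssohn [8] scaled a known dual solution to tighten a posteriori bounds. Here his device is used inside the proof, and the dual solution is then eliminated. Measuring the demand near a tie is analogous to the margin condition in statistical classification [6].

Section 2 states the models. Section 3 proves the bound for arbitrary multipliers (Theorem 1), shows how to calculate it, and gives an additional bound for product multipliers. Section 4 proves a nearly matching lower estimate (Theorem 2). Conclusions are given in Section 5.

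## 2 The original and the aggregated models

Let $S$ be a set of $m\ge2$ sources and $T$ a set of $n$ customers. The original problem is

$$
z^*=\min\Big\{\sum_{i,j}c_{ij}x_{ij}\ :\ \sum_jd_{ij}x_{ij}\le a_i\ (i\in S),\ \ \sum_ix_{ij}=b_j\ (j\in T),\ \ x\ge0\Big\}. \tag{OP}
$$

Throughout, $d_{ij},b_j>0$ and $c_{ij},a_i\ge0$. We write $[y]^+=\max\{y,0\}$.

Partition $T$ into clusters $T_1,\dots,T_K$, and let $k(j)$ be the cluster containing $j$. Put

$$
B_k=\sum_{j\in T_k}b_j,\qquad B=\sum_kB_k,\qquad
\bar c_{ik}=\frac1{B_k}\sum_{j\in T_k}b_jc_{ij},\qquad
\bar d_{ik}=\frac1{B_k}\sum_{j\in T_k}b_jd_{ij}.
$$

The aggregated problem is

$$
\bar z=\min\Big\{\sum_{i,k}\bar c_{ik}X_{ik}\ :\ \sum_k\bar d_{ik}X_{ik}\le a_i,\ \ \sum_iX_{ik}=B_k,\ \ X\ge0\Big\}, \tag{AP}
$$

and its dual is

$$
\max\Big\{\sum_kB_kv_k-u\cdot a\ :\ v_k\le\bar c_{ik}+u_i\bar d_{ik},\ \ u\ge0\Big\}. \tag{DAP}
$$

A feasible $X$ gives the feasible plan $x_{ij}=b_jX_{ik(j)}/B_{k(j)}$ of the same cost. Hence $\bar z\ge z^*$.

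Define the relative multipliers $r_{ij}=d_{ij}/\bar d_{ik(j)}$. They satisfy

$$
\sum_{j\in T_k}b_jr_{ij}=B_k\qquad\text{for all } i,k. \tag{1}
$$

We fix numbers $\eta\ge0$ and $\gamma>0$ such that

$$
r_{ij}\le e^{\eta}r_{lj}\quad\text{for all } i,l,j,\qquad\qquad \bar c_{ik}\le\gamma\quad\text{for all } i,k. \tag{2}
$$

The least admissible $\eta$ and the largest $\bar c_{ik}$ are found in $O(mn)$ operations, so (2) is not a restriction on the problem. The value $\eta=0$ is admissible exactly when every block $(d_{ij})_{i\in S,\,j\in T_k}$ has rank one. This includes the case $d_{ij}=p_it_j$.

**Remark 1.** Any finite error bound requires (AP) to be feasible. This holds if (OP) has a feasible plan $x$ for the capacities $e^{-\eta}a$. Indeed, $X_{ik}=e^\eta\sum_{j\in T_k}r_{ij}x_{ij}$ respects the capacities $a$. By (1) and (2) it delivers at least $B_k$ to cluster $k$, and any surplus can be removed.

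## 3 The error bounds

Following [4,5], call a compact set $W$ a *localization* if it contains an optimal solution of (OP). Put

$$
\delta_{ij}=r_{ij}\bar c_{ik(j)}-c_{ij},\qquad
\varepsilon^a(W)=\max_{x\in W}\sum_{i,j}\delta_{ij}x_{ij}.
$$

For example, the demand and nonnegativity constraints define a localization with $\varepsilon^a(W)=\sum_jb_j\max_i\delta_{ij}$. The result of [5] is

$$
\bar z-z^*\le\varepsilon^a(W)\qquad\text{if } d_{ij}=p_it_j. \tag{3}
$$

### 3.1 A priori bounds

For a price vector $w\in\mathbb R^m_+$, let $\pi_k(w)\le\pi_k'(w)$ be the two smallest of the $m$ numbers $w_i\bar d_{ik}$, counted with multiplicity. We omit the argument when it is clear. Define

$$
f_k(w)=\Big[\gamma+\pi_k-e^{-\eta}\max\{\gamma+\pi_k,\ \pi_k'\}\Big]^+,
$$

$$
A(w)=\sum_kB_kf_k(w),\qquad D(w)=\gamma\sum_{k:\,f_k(w)>0}B_k,
$$

$$
\Psi=\sup_{w\ge0}\ \min\{A(w),D(w)\}.
$$

The number $\Psi$ depends only on $(\bar d_{ik})$, $(B_k)$, $\eta$ and $\gamma$. It is at most $\gamma B$, and it is zero if $\eta=0$. For $\eta>0$,

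$$
f_k(w)>0\iff\pi_k'<e^\eta(\gamma+\pi_k). \tag{4}
$$

Thus only clusters near a tie contribute to $A$ and $D$. For every $\eta\ge0$,

$$
f_k(w)\le(1-e^{-\eta})(\gamma+\pi_k). \tag{5}
$$

Informally, $A$ limits the value of the capacity wasted by aggregation, and $D$ limits the cost that can be saved by reassigning clusters near a tie.

**Proposition 1.** *Let (AP) be feasible, let $(u,v)$ solve (DAP), and let $W$ be a localization. Then*

$$
\bar z-z^*\le\varepsilon^a(W)+A(u). \tag{6}
$$

*If $\eta>0$, then for every $\lambda\in[0,1]$,*

$$
\bar z-z^*\le\varepsilon^a(W)+A(\lambda u)+D(\lambda u). \tag{7}
$$

**Proof.** Let $X$ solve (AP), and let $x^*\in W$ solve (OP). Put $w=\lambda u$ and $P_{ik}=\bar c_{ik}+w_i\bar d_{ik}$. Let $V_k\le V_k'$ be the two smallest of $P_{1k},\dots,P_{mk}$. Below, $\pi_k$ and $\pi'_k$ are evaluated at $w$. Since $0\le\bar c_{ik}\le\gamma$,

$$
\pi_k\le V_k\le\gamma+\pi_k,\qquad V_k'\ge\max\{V_k,\pi_k'\}. \tag{8}
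$$

By complementary slackness, $X$ exhausts every source with $w_i>0$. Therefore

$$
\bar z+w\cdot a=\sum_{i,k}P_{ik}X_{ik}.
$$

On the other hand, $r_{ij}P_{ik(j)}=c_{ij}+\delta_{ij}+w_id_{ij}$. Multiplying by $x^*_{ij}$ and summing gives

$$
\sum_jb_j\min_i r_{ij}P_{ik(j)}\le z^*+\varepsilon^a(W)+w\cdot a.
$$

Hence $\bar z-z^*\le\varepsilon^a(W)+\sum_k(J_k+R_k)$, where

$$
J_k=B_kV_k-\sum_{j\in T_k}b_j\min_i r_{ij}P_{ik},\qquad
R_k=\sum_iX_{ik}(P_{ik}-V_k).
$$

To estimate $J_k$, choose $i$ with $P_{ik}=V_k$. For $l\ne i$, condition (2) gives $r_{lj}P_{lk}\ge e^{-\eta}r_{ij}V_k'$. Thus

$$
\min_l r_{lj}P_{lk}\ge r_{ij}\min\{V_k,e^{-\eta}V_k'\},
$$

and (1) yields $J_k\le B_k[V_k-e^{-\eta}V_k']^+$. The function $V\mapsto V-e^{-\eta}\max\{V,\pi_k'\}$ is nondecreasing, so (8) gives $J_k\le B_kf_k(w)$. If $\lambda=1$, then $R_k=0$ by complementary slackness. This proves (6).

To estimate $R_k$ for general $\lambda$, let $h$ minimize $u_h\bar d_{hk}$. If $X_{ik}>0$, then

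$$
\bar c_{ik}+u_i\bar d_{ik}\le\bar c_{hk}+u_h\bar d_{hk}.
$$

Subtracting $(1-\lambda)u_i\bar d_{ik}\ge(1-\lambda)u_h\bar d_{hk}$ gives $P_{ik}\le P_{hk}$. Since $P_{hk}\le\gamma+\pi_k$, it follows that

$$
R_k\le B_k(P_{hk}-V_k)\le\gamma B_k.
$$

If $\eta>0$ and $f_k(w)=0$, then (4) gives $\pi_k'\ge\gamma+\pi_k\ge P_{hk}$. In that case $V_k=P_{hk}$ and $R_k=0$. Therefore $\sum_kR_k\le D(w)$, which proves (7). ∎

The unknown vector $u$ can now be eliminated by choosing $\lambda$.

**Theorem 1.** *For arbitrary positive multipliers, any partition, any capacities for which (AP) is feasible, and any localization $W$,*

$$
\bar z-z^*\le\varepsilon^a(W)+2\Psi. \tag{9}
$$

**Proof.** If $A(u)\le D(u)$, then $A(u)\le\Psi$ and (6) applies. This covers the case $\eta=0$.

Otherwise $\eta>0$. Consider

$$
\Lambda=\{\lambda\in[0,1]:A(\lambda u)\le D(\lambda u)\}.
$$

We have $1\notin\Lambda$. We also have $0\in\Lambda$, because $A(0)=(1-e^{-\eta})\gamma B$ and $D(0)=\gamma B$. Let $\lambda^*=\sup\Lambda$. On $\Lambda$ we have $A(\lambda u)\le\Psi$. Since $A$ is continuous, $A(\lambda^*u)\le\Psi$.

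For $\lambda\in[0,1]\setminus\Lambda$, inequality (7) gives

$$
\bar z-z^*\le\varepsilon^a(W)+2A(\lambda u).
$$

The point $\lambda^*$ lies in the closure of $[0,1]\setminus\Lambda$. Passing to the limit proves (9). ∎

For $\eta=0$ the correction vanishes. Thus Theorem 1 contains (3), for every localization. The methods of [5] for tightening $\varepsilon^a(W)$ apply to (9) without change.

### 3.2 Calculating the a priori bounds

For fixed $m$, the number $\Psi$ can be calculated in polynomial time. Divide $\mathbb R_+^m$ by the coordinate hyperplanes and by the hyperplanes

$$
w_i\bar d_{ik}=w_l\bar d_{lk},\qquad
\gamma+w_i\bar d_{ik}=w_l\bar d_{lk},\qquad
\gamma+w_i\bar d_{ik}=e^{-\eta}w_l\bar d_{lk}\qquad(i\ne l).
$$

There are $(mK)^{O(m)}$ relatively open faces. On each of them $A$ is affine and $D$ is constant, so one linear program per face suffices.

For large $m$, a cheaper estimate is needed. Let $Q_{il}$ be the largest total demand of a set of clusters whose numbers $\ln(\bar d_{ik}/\bar d_{lk})$ lie in one half-open interval of length $\eta$. Put

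$$
Q=\sum_{i<l}Q_{il},\qquad \kappa=\max_i\max_{k,k'}\frac{\bar d_{ik}}{\bar d_{ik'}}.
$$

Note that $Q=0$ when $\eta=0$. One sort per pair of sources gives these quantities in $O(mn+m^2K\log(2K))$ operations.

**Proposition 2.** *We have $\Psi\le7\gamma\sqrt\kappa\,Q$. Consequently, whenever (AP) is feasible,*

$$
\bar z-z^*\le\varepsilon^a(W)+14\,\gamma\sqrt\kappa\,Q. \tag{10}
$$

**Proof.** We may assume $\eta>0$. The numbers $\ln(\bar d_{1k}/\bar d_{2k})$ lie in an interval of length $2\ln\kappa$, so $B\le(1+2\eta^{-1}\ln\kappa)Q$. Since $1-e^{-\eta}\le\min\{1,\eta\}$,

$$
(1-e^{-\eta})B\le(1+2\ln\kappa)Q. \tag{11}
$$

If $w$ has a zero component, then every $\pi_k$ is zero. In that case (5) and (11) give $A(w)\le7\gamma\sqrt\kappa\,Q$.

Now let $w>0$, and put

$$
\rho_k=\frac{\eta\pi_k}{\gamma},\qquad \rho=\min_k\rho_k,\qquad
s_k=\frac1\eta\ln\frac{\pi_k'}{\pi_k}.
$$

By the definition of $\kappa$, we have $\rho\le\rho_k\le\kappa\rho$. For $\nu=0,1,\dots$ let

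$$
N_\nu=\{k:\ f_k(w)>0,\ \ \nu\le s_k<\nu+1\}.
$$

Suppose $k\in N_\nu$ and sources $i,l$ attain $\pi_k,\pi_k'$ in either order. Then $\ln(\bar d_{ik}/\bar d_{lk})$ lies in one of two half-open intervals of length $\eta$, determined by $w_i$, $w_l$ and $\nu$. Hence each $N_\nu$ has total demand at most $2Q$. Moreover, (4) and $\ln(1+y)\le y$ give

$$
\nu\le s_k<1+1/\rho_k\qquad(k\in N_\nu). \tag{12}
$$

Suppose first that $\rho\ge2/(3\sqrt\kappa)$. By (12), at most $2+1/\rho$ of the sets $N_\nu$ are nonempty. Therefore

$$
D(w)\le2\gamma Q(2+1/\rho)\le\gamma Q(4+3\sqrt\kappa)\le7\gamma\sqrt\kappa\,Q.
$$

Suppose next that $\rho<2/(3\sqrt\kappa)$. On $N_0$ and $N_1$ we use $\rho_k\le\kappa\rho$. If $k\in N_\nu$ and $\nu\ge2$, then (12) gives $\nu-1<1/\rho$ and $\rho_k\le\min\{\kappa\rho,1/(\nu-1)\}$. It follows that

$$
\sum_{k:\,f_k>0}B_k\rho_k
\le2Q\Big(2\kappa\rho+\int_0^{1/\rho}\min\{\kappa\rho,1/y\}\,dy\Big)
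=2Q(2\kappa\rho+1+\ln\kappa).
$$

By (5), $f_k\le\gamma(1-e^{-\eta})+\gamma\rho_k$. Together with (11), this yields

$$
A(w)\le\gamma Q\Big(\tfrac83\sqrt\kappa+3+4\ln\kappa\Big)\le7\gamma\sqrt\kappa\,Q.
$$

The last step uses $3+8\ln y\le13y/3$ with $y=\sqrt\kappa$. The difference between the two sides is smallest at $y=24/13$, where it equals $5-8\ln(24/13)>0$. ∎

The correction is small if either the multipliers are dispersed or some capacity is spare.

**Corollary.**

*(a) Let $b_j=B/n$. Suppose the columns $(d_{ij})_{i\in S}$ are independent and identically distributed, and each $\ln(d_{ij}/d_{lj})$ with $i\ne l$ has a density bounded by $\phi$. Let $\xi>0$. With probability at least $1-m^2e^{-2n\xi^2}$,*

$$
\bar z-z^*\le\varepsilon^a(W)+7m(m-1)\,\gamma\sqrt\kappa\,B\,(3\phi\eta+2\xi)
$$

*holds simultaneously for all partitions, costs and capacities for which (AP) is feasible.*

*(b) For any positive multipliers, suppose (AP) is feasible for the capacities $(1-\sigma)a$, where $0<\sigma<1$. Then, for the capacities $a$,*

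$$
\bar z-z^*\le\varepsilon^a(W)+\gamma B\eta/\sigma .
$$

**Proof.** (a) The Dvoretzky–Kiefer–Wolfowitz inequality [7] states that the empirical distribution function of $n$ independent observations is uniformly within $\xi$ of the true one, except with probability at most $2e^{-2n\xi^2}$. Apply it to $\ln(d_{ij}/d_{lj})$ for every pair $i<l$. With the stated probability, for every pair, each interval of length $y$ contains customers of total demand at most $(\phi y+2\xi)B$.

By (2), the number $\ln(d_{ij}/d_{lj})$ is within $\eta$ of $\ln(\bar d_{ik(j)}/\bar d_{lk(j)})$. Hence $Q_{il}\le(3\phi\eta+2\xi)B$, and (10) applies.

(b) Let $(u,v)$ solve (DAP), and put $\Pi=\sum_kB_k\pi_k(u)$. Feasibility for the reduced capacities gives $\Pi\le(1-\sigma)u\cdot a$. Also,

$$
u\cdot a=\sum_kB_kv_k-\bar z\le\gamma B+\Pi.
$$

Therefore $\gamma B+\Pi\le\gamma B/\sigma$. By (5), $A(u)\le\eta(\gamma B+\Pi)$, and (6) completes the proof. ∎

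### 3.3 Tightening the bound for product multipliers

Comparing the sources two at a time is also useful when $d_{ij}=p_it_j$. For $i\ne l$ and real $\theta$, put $y_j=c_{ij}-c_{lj}-\theta t_j$ and

$$
\Phi_k^{il}(\theta)=\sum_{j\in T_k}b_j[y_j]^+-\Big[\sum_{j\in T_k}b_jy_j\Big]^+,\qquad
E_{il}=\max_\theta\sum_k\Phi_k^{il}(\theta).
$$

Since $[y]^+=(y+|y|)/2$, we have $\Phi_k^{il}(\theta)=\Phi_k^{li}(-\theta)\ge0$. The sum over $k$ is piecewise linear, has at most $n+K$ breakpoints, and vanishes for large $|\theta|$. Its maximum is found by sorting.

**Proposition 3.** *Let $d_{ij}=p_it_j$. Let $E$ be the supremum of $\bar z-z^*$ over all capacities for which (AP) is feasible. Then*

$$
\max_{i<l}E_{il}\le E\le\sum_{i<l}E_{il}.
$$

*In particular, the a priori bound $\sum_{i<l}E_{il}$ is at most $\frac{m(m-1)}2E$, and it equals $E$ for two sources.*

**Proof.** After rescaling the capacities we may assume $p_i=1$. Let $(u,v)$ solve (DAP), so that $v_k=\min_i(\bar c_{ik}+u_i\bar d_{ik})$. Weak duality for (OP) gives

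$$
\bar z-z^*\le\sum_k\Big(B_kv_k-\sum_{j\in T_k}b_j\min_l(c_{lj}+u_lt_j)\Big).
$$

Let source $i$ attain $v_k$. The $k$th term equals

$$
\sum_{j\in T_k}b_j\max_l\,[c_{ij}-c_{lj}-(u_l-u_i)t_j]^+ .
$$

This is at most $\sum_{l\ne i}\Phi_k^{il}(u_l-u_i)$, because the choice of $i$ makes the subtracted term in each $\Phi_k^{il}$ zero. Summing over $k$ and using the symmetry and nonnegativity of $\Phi$ gives the upper bound.

For the lower bound, fix $i,l,\theta$. Supply customer $j$ from $l$ if $y_j>0$, and from $i$ otherwise. Let $a$ be the vector of capacities this plan uses. With $C=\sum_jb_jc_{ij}$, its cost is

$$
C-\theta a_l-\sum_jb_j[y_j]^+.
$$

The multipliers do not depend on the source, and $a_i+a_l=\sum_jb_jt_j$. Hence (AP) is feasible, and every feasible $X$ uses only these two sources and exhausts both. The cost of $X$ is

$$
C-\theta a_l-\sum_k\frac{X_{lk}}{B_k}\sum_{j\in T_k}b_jy_j
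\ \ge\ C-\theta a_l-\sum_k\Big[\sum_{j\in T_k}b_jy_j\Big]^+.
$$

Thus $\bar z-z^*\ge\sum_k\Phi_k^{il}(\theta)$ for these capacities. ∎

**Remark 2.** This bound can be smaller than (3) by an arbitrarily large factor. Take

$$
m=2,\quad n=2K,\quad d_{ij}=b_j=1,\quad c_{1j}=j,\quad c_{2j}=n-j,\quad T_k=\{2k-1,2k\},\quad a=(K,K).
$$

Supplying the odd customers from source 1 and the even ones from source 2 gives $\sum\delta_{ij}x_{ij}=K$. Hence $\varepsilon^a(W)\ge K$ whenever $W$ contains the feasible set, as all the localizations used in [5] do. The functions $\Phi_k^{12}$ have disjoint supports and maximum 1, so the new bound equals 1. In general one should use the smaller of the two bounds.

## 4 Worst-case study

We now show that the correction in Theorem 1 is close to the best possible. Let

$$
M=\max_{w>0}\ \sum_{k:\ \pi_k(w)=\pi_k'(w)}B_k
$$

be the largest demand that can be exactly tied at positive prices.

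For almost every matrix $(\bar d_{ik})$,

$$
M\le(m-1)\max_kB_k. \tag{13}
$$

To see this, consider the bipartite graph of arcs with $w_i\bar d_{ik}=\pi_k(w)$. Along any cycle of this graph, the two alternating products of multipliers are equal. Outside a set of matrices of measure zero, no cycle has this property. The graph is then a forest and has at most $m+K-1$ arcs. Every cluster meets at least one arc, so at most $m-1$ clusters meet two or more.

**Theorem 2.** *Let positive numbers $\bar d_{ik}$, $B_k$, $\eta$ and $\gamma$ be given. There are a problem (OP) and a partition with these aggregated multipliers and demands, such that (2) holds, (AP) is feasible, every $\delta_{ij}$ is zero, and*

$$
\bar z-z^*\ge\tfrac12(\Psi-\gamma M).
$$

**Proof.** Put $\beta=2/(1+e^\eta)$. Then $0<\beta<1$ and $(2-\beta)/\beta=e^\eta$. Since $\Psi>0$ and $1-\beta/2>1/2$, we can fix $w\ge0$ with

$$
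(1-\beta/2)\min\{A(w),D(w)\}\ge\Psi/2. \tag{14}
$$

Let $N=\{k:f_k(w)>0\}$. For each $k$, let $i_k\ne l_k$ be sources attaining $\pi_k=\pi_k(w)$ and $\pi_k'=\pi_k'(w)$.

*The customers.* A cluster $k\notin N$ consists of one customer with zero costs. A cluster $k\in N$ consists of two customers, each with demand $B_k/2$. At the sources $(i_k,l_k)$, the first customer has relative multipliers $(\beta,2-\beta)$ and the second has $(2-\beta,\beta)$. All other relative multipliers equal 1. This is the binary randomized response pattern, familiar as an extremal case of ratio constraints such as (2) [3].

The aggregated multipliers are the prescribed ones, and the first condition in (2) holds. For $k\in N$ we will choose $\bar c_{ik}\in[0,\gamma]$ and put $c_{ij}=r_{ij}\bar c_{ik}$ for $j\in T_k$. By (1) these costs have the required averages, and $\delta_{ij}=0$.

*A comparison plan.* Define

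$$
F_i=\sum_{k\notin N:\ i_k=i}B_k\bar d_{ik},\qquad
L_i=\frac12\sum_{k\in N:\ i\in\{i_k,l_k\}}B_k\bar d_{ik},\qquad
a(\tau)=F+\tau L.
$$

Problem (AP) is feasible for $a(1)$: split each $k\in N$ equally between $i_k$ and $l_k$, and supply every other cluster from $i_k$.

In (OP), supply the second customer of each $k\in N$ from $l_k$, and every other customer from the source $i_k$ of its cluster. This plan needs only the capacities $a(\beta)$. Hence, for the capacities $a(\tau)$ with $\tau\ge\beta$,

$$
z^*\le\frac\beta2\sum_{k\in N}B_k(\bar c_{i_kk}+\bar c_{l_kk}). \tag{15}
$$

*Case 1: (AP) is feasible for $a(\beta)$.* Take $a=a(\beta)$, and put

$$
\bar c_{ik}=[\gamma+\pi_k-w_i\bar d_{ik}]^+\qquad(k\in N).
$$

These costs lie in $[0,\gamma]$, and

$$
\bar c_{ik}+w_i\bar d_{ik}=\max\{\gamma+\pi_k,\ w_i\bar d_{ik}\}.
$$

A feasible solution of (DAP) is therefore $u=w$, with $v_k=\gamma+\pi_k$ for $k\in N$ and $v_k=\pi_k$ otherwise. Since $w\cdot F=\sum_{k\notin N}B_k\pi_k$, it gives

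$$
\bar z\ge\sum_{k\in N}B_k\Big(\gamma+\pi_k-\frac\beta2(\pi_k+\pi_k')\Big).
$$

Subtract (15) and use $\beta/2=e^{-\eta}(1-\beta/2)$. The result is

$$
\bar z-z^*\ge\sum_{k\in N}B_k\Big(\big(1-\tfrac\beta2\big)(\gamma+\pi_k)-\tfrac\beta2\max\{\gamma+\pi_k,\pi_k'\}\Big)
=\big(1-\tfrac\beta2\big)A(w).
$$

*Case 2: (AP) is infeasible for $a(\beta)$.* Let $\tau^*\in(\beta,1]$ be the least $\tau$ for which it is feasible, and take $a=a(\tau^*)$. Finding $\tau^*$ is a linear program. Its dual provides $y\ge0$ with

$$
y\cdot L=1,\qquad \tau^*=\sum_kB_k\pi_k(y)-y\cdot F.
$$

Thus

$$
\sum_kB_k\pi_k(y)=y\cdot a\ge\tau^*>0.
$$

A zero component of $y$ would make every $\pi_k(y)$ zero, so $y>0$.

Call an arc *efficient* if $y_i\bar d_{ik}=\pi_k(y)$. Every feasible $X$ satisfies

$$
\sum_{i,k}y_i\bar d_{ik}X_{ik}\le y\cdot a=\sum_kB_k\pi_k(y),
$$

so it uses only efficient arcs. For $k\in N$, put $\bar c_{ik}=\gamma$ on efficient arcs and $\bar c_{ik}=0$ on the others. Then $\bar z=D(w)$.

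The arcs from $i_k$ and $l_k$ can both be efficient only if $\pi_k(y)=\pi_k'(y)$. Hence (15) gives $z^*\le\frac\beta2(D(w)+\gamma M)$, and

$$
\bar z-z^*\ge\big(1-\tfrac\beta2\big)D(w)-\tfrac12\gamma M.
$$

In both cases the assertion follows from (14). ∎

**Remark 3.** Fix $(\bar d_{ik})$, $(B_k)$, $\eta>0$ and $\gamma$. Let $\mathcal E$ be the least number such that $\bar z-z^*\le\varepsilon^a(W)+\mathcal E$ for all localizations and all problems with these data and a feasible (AP). Theorems 1 and 2 give

$$
\tfrac12(\Psi-\gamma M)\le\mathcal E\le2\Psi.
$$

The correction $2\Psi$ is thus at most $4\mathcal E+2\gamma M$. The factor 4 does not depend on the problem size or on the range of the multipliers. Taking $w=0$ shows that $\Psi\ge(1-e^{-\eta})\gamma B$. Under (13), the additive term is therefore negligible when $m\max_kB_k$ is small compared with $(1-e^{-\eta})B$.

The next example shows that the factor $\sqrt\kappa$ in (10) has the right order.

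**Example.** Let $m=2$. Fix an integer $q\ge2$, and put $H=4q^2$ and $\beta=2/(1+e^\eta)$. For each $\nu=1,\dots,q$, take two single-customer clusters of demand 1:

- one with multipliers $(1,e^{\nu\eta})$ and costs $(1,0)$;
- one with multipliers $(e^{\nu\eta},1)$ and costs $(0,1)$.

Add one cluster of two customers, each with demand $1/2$ and zero costs. Their multipliers are $H(\beta,2-\beta)$ and $H(2-\beta,\beta)$. Let $a_1=a_2=q+H/2$.

For small $\eta>0$, condition (2) holds with $\gamma=1$, and we have $\delta_{ij}=0$, $\kappa=H$ and $Q=1$. The total capacity $2q+H$ is the least with which (AP) can meet the demand. Problem (AP) is feasible, but each single-customer cluster must use its arc with multiplier 1. Hence $\bar z=2q$.

In (OP), supply the single customers over their zero-cost arcs, and the other two over their arcs with multiplier $\beta H$. Each source then uses

$$
\frac{\beta H}2+\sum_{\nu=1}^qe^{\nu\eta}=q+\frac H2-\frac{q(q-1)}2\,\eta+O(\eta^2).
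$$

This plan is feasible for small $\eta$, so $z^*=0$ and

$$
\bar z-z^*=2q=\gamma\sqrt\kappa\,Q.
$$

The error stays at $2q$ as $\eta\to0$, while $m$, $\gamma$, $\kappa$ and $B$ remain fixed. Therefore no correction depending only on these four quantities and on $\eta$ can always tend to zero with $\eta$.

## 5 Conclusions

The a priori bound of Litvinchev and Rangel extends to arbitrary positive multipliers whenever the aggregated problem is feasible. The extension needs no spare capacity and no estimate of the dual prices. It requires one additional term, governed by the demand that can be nearly tied between two sources. In the worst case over costs, capacities and the composition of the clusters, this term is optimal within a factor of 4, apart from the contribution of exact ties.

These are worst-case guarantees, and we have not tested their numerical quality on applied models. The exact calculation of $\Psi$ described here is polynomial only for a fixed number of sources, while the sorting estimate may be considerably larger than $\Psi$. Whether $\Psi$ can be approximated within a constant factor in polynomial time for an arbitrary number of sources remains open.

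## References

[1] A. Alvarez, O. Chacon, I. S. Litvinchev and S. Rangel, Aggregation in the generalized transportation problem, *Journal of Computer and Systems Sciences International* 40 (2001).

[2] J. R. Evans, Aggregation in the generalized transportation problem, *Computers & Operations Research* 6 (1979), 199–204.

[3] P. Kairouz, S. Oh and P. Viswanath, Extremal mechanisms for local differential privacy, *Journal of Machine Learning Research* 17 (2016).

[4] I. S. Litvinchev and S. Rangel, Localization of the optimal solution and a posteriori bounds for aggregation, *Computers & Operations Research* 26 (1999), 967–988.

[5] I. S. Litvinchev and S. Rangel, Comparing aggregated generalized transportation models using error bounds, preprint, 2002. Journal version: Using error bounds to compare aggregated generalized transportation models, *Annals of Operations Research* 146 (2006), 119–134.

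[6] E. Mammen and A. B. Tsybakov, Smooth discrimination analysis, *Annals of Statistics* 27 (1999), 1808–1829.

[7] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability* 18 (1990), 1269–1283.

[8] R. Mendelssohn, Improved bounds for aggregated linear programs, *Operations Research* 28 (1980), 1450–1453.

[9] D. F. Rogers, R. D. Plante, R. T. Wong and J. R. Evans, Aggregation and disaggregation techniques and methodology in optimization, *Operations Research* 39 (1991), 553–582.

[10] P. H. Zipkin, Bounds for aggregating nodes in network problems, *Mathematical Programming* 19 (1980), 155–177.
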